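\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sM}{\mathsf{M}}

\title{The Intractability of Quasiconcave Interpolation and Envelopes\\ with Smoothness Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether a quasiconcave function with a Lipschitz continuous gradient can be fitted to data efficiently.
The question reduces to convex programming if we drop the smoothness requirement, if we drop quasiconcavity, or if we strengthen quasiconcavity to concavity.
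We show that smoothness and quasiconcavity together are intractable.
Given function values at $J$ points of $\R^3$, it is NP-hard to approximate the least Lipschitz constant of the gradient of a quasiconcave interpolant within any constant factor, and even within $2^{(\log J)^{1-\epsilon}}$.
This remains true for monotone functions, for polynomially bounded data, and when small interpolation errors are allowed.
It is equally hard to evaluate the quasiconcave envelope (QCoE) of lower bounds and rankings once a smoothness bound is added to the available information.
We also prove, with no complexity assumption, that smooth quasiconcave functions have no interpolation conditions involving a bounded number of points at a time.
This holds even if the gradients are prescribed and any constant factor may be lost.
The proofs show that flat pieces of level sets can carry an arbitrary linear system, while smoothness imposes a fixed charge on each nonzero variable.
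\end{abstract}

\section{Introduction}

Our starting point is the problem of recovering an unknown quasiconcave function from a finite data sample, when the function is also known to be smooth.
Let $\Theta\subset\R^N$ consist of $J$ points, let $\hat v(\theta)\in\R$ for $\theta\in\Theta$, and write $\sD=\{(\theta,\hat v(\theta))\}_{\theta\in\Theta}$.
If the numbers $\hat v(\theta)$ are function values, then the basic quantity is
\begin{equation}\label{eq:M}
\sM(\sD):=\inf\bigl\{\operatorname{Lip}(\nabla f):\ f\in C^1(\R^N)\text{ is quasiconcave},\ f(\theta)=\hat v(\theta)\ \forall\theta\in\Theta\bigr\}.
\end{equation}
It tells us which smoothness bounds are consistent with the data.
If the numbers $\hat v(\theta)$ are only lower bounds, then we collect the quasiconcave functions consistent with all our information in a set $\F$, and we seek the quasiconcave envelope (QCoE)
\begin{equation}\label{eq:psi}
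\psi_\F(x):=\inf_{f\in\F}f(x).
\end{equation}
Our objective is to determine whether Eq.~\eqref{eq:M}, and Eq.~\eqref{eq:psi} under a smoothness bound, can be evaluated efficiently.

Smoothness and quasiconcavity are usually assumed together.
In economics, marginal products and marginal rates of substitution are derivatives of quasiconcave functions, and they are expected to vary gradually \cite{Debreu}.
In optimization, a Lipschitz gradient is the standard hypothesis for analyzing first-order methods.

Without smoothness, both problems are well understood.
Building on \cite{Plastria,HXH}, Wu, Haskell, Huang, and Xu \cite{WHHX} compute the QCoE with $O(J^2)$ linear programs (LPs).
Their information consists of lower bounds, rankings, monotonicity, permutation invariance, and a Lipschitz constant for $f$ itself.
Their envelope is piecewise linear, and they tune the Lipschitz constant to control how rough it looks.
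They propose finding further classes $\F$ with an efficiently computable envelope.
Mukherjee et al.\ \cite[Remark~3.1]{MPJM} use a piecewise constant interpolant in quasiconvex regression, and they raise the question of constructing a smooth one.

Without quasiconcavity, Eq.~\eqref{eq:M} is Whitney's extension problem.
When gradients are prescribed as well, it is enough to check pairs of points \cite{Whitney,LeGruyer}, and this turns Eq.~\eqref{eq:M} into a convex program \cite{HHM}.
When only values are prescribed, there is a \emph{finiteness principle}: up to a constant factor, it is enough to check subsets whose size is bounded in terms of $N$ \cite{BS,Fefferman}.
Fefferman and Klartag \cite{FK} compute the optimal norm up to a constant factor in $O(J\log J)$ operations for fixed $N$.

Much of this theory survives under other shape constraints.
Taylor, Hendrickx, and Glineur \cite{THG} and Azagra and Mudarra \cite{AM} give two-point interpolation conditions for smooth convex functions.
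These again lead to a convex program, and they underlie the computer-aided analysis of first-order methods.
Finiteness principles hold for nonnegative functions \cite{FIL} and for strongly convex functions \cite{Drake}.
Jiang and Luli \cite{JL} treat smooth monotone interpolation on the line.

The negative results that we know for quasiconcave functions concern other questions.
It is NP-hard to recognize whether a polynomial in many variables is quasiconvex \cite{AOPT}.
A Lipschitz quasiconvex function on a convex body need not have a Lipschitz quasiconvex extension \cite{DV}.
Neither result addresses finite data in a fixed dimension.
There is also no visible combinatorial choice in Eq.~\eqref{eq:M}.
The disjunctions in \cite{WHHX,MPJM} arise because the order of the function values is unknown, whereas here it is given.

Our contributions are as follows.
First, for every fixed $N\ge3$ it is NP-hard to approximate $\sM(\sD)$ within a factor $2^{(\log J)^{1-\epsilon}}$ (Theorem~\ref{thm:interp}).
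Thus the Fefferman--Klartag theorem has no quasiconcave counterpart unless $\mathrm P=\mathrm{NP}$.
Second, adding a smoothness bound to the model of \cite{WHHX} makes the QCoE NP-hard to evaluate, even if the bound may be relaxed by the same factor (Theorem~\ref{thm:envelope}).
Third, the finiteness principle fails in the plane, and it fails in $\R^3$ even when all gradients are prescribed (Theorem~\ref{thm:finite}).
Thus the conditions of \cite{THG,AM} have no quasiconcave counterpart with any bounded number of points.

The proofs study the \emph{spacing} $1/f_z$ between level sets in a fixed direction $z$.
Along a flat piece of a level set the spacing is an affine function, but it need not be constant.
This freedom is familiar from the classical examples of quasiconcave functions that cannot be concavified \cite{Fenchel,Kannai}.
We use it to make the spacings solve a given linear system.
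Smoothness then adds a fixed charge: a large spacing at one level displaces the lower level sets by a definite amount, and a much larger spacing need not displace them further.
Interpolation therefore amounts to finding a sparse solution of the linear system.
That problem is hard to approximate, by an argument in the style of Arora et al.\ \cite{ABSS}.

We proceed as follows.
Section~\ref{sec:prelim} collects preliminaries, and Section~\ref{sec:results} states our theorems.
Section~\ref{sec:spacing} develops the spacing constructions.
Section~\ref{sec:interp} proves the two hardness theorems, and Section~\ref{sec:finite} rules out interpolation conditions.
Section~\ref{sec:ext} records some extensions, and Section~\ref{sec:concl} concludes.

\paragraph{Notation}
We write points of $\R^3$ as $(y,z)$ with $y\in\R^2$, and we call $e:=(0,0,1)$ the vertical direction.
On functions, the subscripts $z$, $t$, and $i,j\in\{1,2\}$ denote partial derivatives in $z$, $t$, and $y_i,y_j$.
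Logarithms have base two.
Rational numbers are \emph{polynomially bounded} if their numerators and denominators are.

\section{Preliminaries}\label{sec:prelim}

We first list the functional properties that we use.

\begin{definition}
Let $f:\R^N\to\R$.

(i) [QCo] $f$ is quasiconcave if all sets $\{f\ge t\}$ are convex.

(ii) [Mon] $f$ is monotone if it is nondecreasing in each coordinate.

(iii) [Lip] $f$ is $L$-Lipschitz if $|f(x)-f(x')|\le L\|x-x'\|_\infty$ for all $x,x'$.

(iv) [Smo] $f$ is $M$-smooth if it is differentiable and $\|\nabla f(x)-\nabla f(x')\|_2\le M\|x-x'\|_2$ for all $x,x'$. The least such $M$ is $\operatorname{Lip}(\nabla f)$.
\end{definition}

Our lower bounds use smoothness in one direction only.
We call $f:\R^3\to\R$ \emph{$C$-regular} if it is quasiconcave and its restriction to each vertical line has a $C$-Lipschitz derivative.
Such a function satisfies
\begin{equation}\label{eq:taylor}
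|f(x+ze)-f(x)-zf_z(x)|\le Cz^2,\quad\forall x\in\R^3,\ z\in\R.
\end{equation}
If $f$ is quasiconcave and $C$-smooth, and $\Gamma$ is a linear map with $\Gamma e=e$, then $f\circ\Gamma$ is $C$-regular.

We will construct functions by specifying their upper level sets $\{z\ge H(y,t)\}$.
The next lemma shows that, after a horizontal stretch, only the vertical direction matters here as well.

\begin{lemma}\label{lem:lift}
Let $0<\beta\le1$ and $Q\ge1$. Put $T:=4/\beta^2$, $S:=128Q/\beta^2$, and
\[
\Gamma(y,z):=(Sy,\ z-Q(y_1+y_2)).
\]
Let $H:\R^2\times\R\to\R$ be $C^\infty$ with $H_t\ge\beta$. Suppose that for all $y$ and all $|t|\le T$:
\begin{enumerate}
\item[(a)] $H(\cdot,t)$ is convex;
\item[(b)] $|H_{tt}|\le4H_t^3$;
\item[(c)] $|H_i|,\ |H_{ij}|,\ |H_{it}|\le Q$.
\end{enumerate}
Then there is a $C^\infty$, monotone, quasiconcave, $(2/\beta)$-Lipschitz, and $6$-smooth function $f$ with
\[
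f\bigl(\Gamma(y,H(y,t))\bigr)=t,\quad\forall y\in\R^2,\ |t|\le2.
\]
\end{lemma}

\begin{proof}
Let $\bar H(y,t):=H(y/S,t)-Q(y_1+y_2)/S$ and $\kappa:=\beta^2/64$.
For $|t|\le T$, the function $\bar H$ satisfies (a) and (b), and also $-\kappa\le\bar H_i\le0$ and $|\bar H_{ij}|,|\bar H_{it}|\le\kappa$.
The equation $\bar H(y,u)=z$ defines a $C^\infty$ function $u(y,z)$ on $\R^3$.
Since $T-2>1/\beta^2$, there is a $C^\infty$ function $\chi$ with $\chi(t)=t$ on $[-2,2]$, $0\le\chi'\le1$, $|\chi''|\le\beta^2$, and $\chi'=0$ outside $[-T,T]$.
Let $f:=\chi\circ u$. The stated identity holds by construction.

Each upper level set of $f$ is empty, or is $\R^3$, or equals $\{z\ge\bar H(y,t)\}$ for some $|t|\le T$. Hence $f$ is quasiconcave.
The derivatives of $f$ vanish where $|u|>T$, so consider a point where $|u|\le T$.
There $u_z=1/\bar H_t\in(0,1/\beta]$ and $u_i=-\bar H_i/\bar H_t\in[0,\kappa/\beta]$, which gives [Mon] and [Lip].
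Differentiating again gives
\[
u_{zz}=-\frac{\bar H_{tt}}{\bar H_t^3},\qquad
u_{iz}=-\frac{\bar H_{it}u_z+\bar H_{tt}u_iu_z}{\bar H_t},\qquad
u_{ij}=-\frac{\bar H_{ij}+\bar H_{it}u_j+\bar H_{jt}u_i+\bar H_{tt}u_iu_j}{\bar H_t}.
\]
So $|u_{zz}|\le4$ and $|u_{iz}|,|u_{ij}|\le7\kappa/\beta^2$.
Now $\nabla^2f=\chi'\nabla^2u+\chi''\nabla u\nabla u^\top$.
Thus $|f_{zz}|\le5$, and the other eight entries have absolute value at most $8\kappa/\beta^2=1/8$.
The operator norm of $\nabla^2f$ is therefore at most $6$.
\end{proof}

We use one result from complexity theory.
An instance of $k$-CSP is a list of constraints. Each constraint involves at most $k$ variables and is given by a nonempty list of accepted assignments to them.
The \emph{size} $n$ of the instance is the total number of listed assignments.
Its \emph{value} is the largest fraction of constraints that can be satisfied simultaneously.
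The following is the low-error PCP theorem of Dinur et al.\ \cite{DFKRS}.

\begin{theorem}\label{thm:pcp}
For every $\gamma\in(0,1)$ there is a $k$ such that it is NP-hard to distinguish instances of $k$-CSP of value $1$ from instances of value at most $2^{-(\log n)^\gamma}$.
\end{theorem}

\section{Smooth Quasiconcave Envelope}\label{sec:results}

In this section we state our results.
We begin by noting that it is easy to decide whether \emph{some} smooth interpolant exists, and to construct one.

\begin{proposition}\label{prop:exist}
$\sM(\sD)<\infty$ if and only if no $\theta\in\Theta$ lies in the convex hull of $\{\theta'\in\Theta:\hat v(\theta')>\hat v(\theta)\}$. This can be checked with $J$ LPs.
\end{proposition}

\begin{proof}
Necessity follows from [QCo].
For sufficiency, let $t_1>\dots>t_K$ be the distinct values and let $\Theta_k:=\operatorname{conv}\{\theta:\hat v(\theta)\ge t_k\}$.
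Choose $r>0$ such that $\operatorname{dist}(\theta,\Theta_k)\ge Kr$ whenever $\hat v(\theta)<t_k$.
Let $\omega$ be a nonincreasing $C^\infty$ function that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put
\[
\omega_k(x):=\omega\bigl(\operatorname{dist}(x,\Theta_k)/r-k\bigr),\qquad f:=t_K+\sum_{k<K}(t_k-t_{k+1})\,\omega_k.
\]
Then $f$ interpolates $\sD$.
Its gradient is Lipschitz, because the distance to a convex set has a Lipschitz gradient wherever it is at least $r$.
If $\omega_k(x)>0$, then $\omega_l(x)=1$ for all $l>k$.
So for $t_{k+1}<t\le t_k$, the set $\{f\ge t\}$ is an upper level set of $\omega_k$, which is convex.
\end{proof}

The difficulty lies in controlling the smoothness constant.
For $\epsilon\in(0,1)$, let
\[
C_\epsilon(J):=2^{(\log J)^{1-\epsilon}}.
\]

\begin{theorem}\label{thm:interp}
Fix $N\ge3$ and $\epsilon\in(0,1)$. Given a data sample $\sD$ with $J$ points in $\R^N$, it is NP-hard to distinguish between the following cases.

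(i) Some $C^\infty$, monotone, quasiconcave, $1$-smooth $f$ satisfies $f(\theta)=\hat v(\theta)$ for all $\theta\in\Theta$.

(ii) No quasiconcave $C_\epsilon(J)$-smooth $f$ satisfies $|f(\theta)-\hat v(\theta)|\le1$ for all $\theta\in\Theta$.

\noindent
This holds even when all numbers in $\sD$ are polynomially bounded in $J$.
\end{theorem}

We next add [Smo] to the model of \cite{WHHX}.
Given $\sD$, a set of pairs $\mathcal R\subset\Theta\times\Theta$, and $L>0$, let $\F(M)$ be the set of quasiconcave, monotone, $L$-Lipschitz, $M$-smooth functions that satisfy:
\begin{itemize}
\item{[Mjr]} $f(\theta)\ge\hat v(\theta)$ for all $\theta\in\Theta$;
\item{[Rnk]} $f(\theta)\ge f(\theta')$ for all $(\theta,\theta')\in\mathcal R$.
\end{itemize}
This set contains all large constants, and $\psi_{\F(M)}$ is finite and nonincreasing in $M$.

\begin{theorem}\label{thm:envelope}
Fix $N\ge3$ and $\epsilon\in(0,1)$. Given polynomially bounded $\sD$, $\mathcal R$, $L$, and $x\in\R^N$, it is NP-hard to distinguish between
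\[
\psi_{\F(1)}(x)\le0\qquad\text{and}\qquad\psi_{\F(C_\epsilon(J))}(x)\ge1.
\]
\end{theorem}

Our last theorem is unconditional.

\begin{theorem}\label{thm:finite}
Let $k\ge1$ and $C\ge1$. In each of the following settings there is a finite data sample such that the data at any $k$ points are matched by a $C^\infty$, monotone, quasiconcave, $1$-smooth function, but no quasiconcave $C$-smooth function matches all of the data.

(i) $N=2$, and values are prescribed.

(ii) $N=3$, and both values and gradients are prescribed.
\end{theorem}

In all three theorems, higher dimensions follow from the lowest one by appending zero coordinates.
Indeed, we can extend a function so that it ignores the new coordinates, and we can restrict a function to a coordinate subspace.

\section{Spacing Problem}\label{sec:spacing}

In this section we construct data that constrain the spacings of an interpolant without determining them.
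Fix integers $B\ge5$ and $C\ge1$ and a rational accuracy $\eta\in(0,1]$, and put
\begin{equation}\label{eq:param}
h:=\frac{\eta}{10^5CB^3},\qquad\delta:=Ch^2,\qquad\beta:=\frac h3.
\end{equation}

\subsection{Two Tests}

The first test imposes a linear equation on the spacings along a nearly flat piece of a level set.

\begin{lemma}\label{lem:linear}
Let $f$ be $C$-regular, $t\in\R$, and $1\le\sigma\le5B$.
Suppose that $\sum_l\lambda_lx_l=x+\nu e$ is a convex combination with all $\lambda_l\ge1/8$ and with $0\le\nu\le h^2$. Suppose also that
\[
f(x_l)\ge t-\delta\quad\forall l,\qquad f(x\pm he)\le t\pm h/\sigma+\delta.
\]
Then $f_z(x_l)>0$ for all $l$, and the spacings $b_l:=1/f_z(x_l)$ satisfy $|\sum_l\lambda_lb_l-\sigma|\le\eta$.
\end{lemma}

\begin{proof}
Put $\kappa:=258C\sigma h$, so that $2h\le\kappa\le1/2$.
Consider numbers $z_l$ with $|z_l|\le16h$ and $\sum_l\lambda_lz_l=\pm h-\nu$.
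Then $x\pm he$ is a convex combination of the points $x_l+z_le$, so $\min_lf(x_l+z_le)\le t\pm h/\sigma+\delta$.
By Eq.~\eqref{eq:taylor},
\begin{equation}\label{eq:test}
\min_lz_lf_z(x_l)\le\pm h/\sigma+2\delta+256Ch^2=(\pm1+\kappa)h/\sigma.
\end{equation}
First take $z_l=-(h+\nu)/\lambda_l$ for one index $l$, and zero for the others.
The right-hand side of Eq.~\eqref{eq:test} is then negative, so $f_z(x_l)>0$.

Next let $\bar b:=\sum_l\lambda_lb_l$ and take $z_l=(\pm h-\nu)b_l/\bar b$. This is allowed because $b_l\le8\bar b$.
The left-hand side of Eq.~\eqref{eq:test} is now $(\pm h-\nu)/\bar b$. The two signs give
\[
\frac{1-h}{1+\kappa}\le\frac{\bar b}{\sigma}\le\frac{1+h}{1-\kappa}.
\]
Hence $|\bar b-\sigma|\le3\kappa\sigma\le19350\,CB^2h\le\eta$.
\end{proof}

The second test records a fixed charge in one spacing whenever another spacing is at least one.

\begin{lemma}\label{lem:charge}
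Let $f$ be $C$-regular, and let $(hx_1+x_2)/(1+h)=x+\nu e$ with $0\le\nu\le h^2$.
Suppose that $f_z(x_l)=1/b_l>0$ for $l=1,2$, and that
\[
f(x_1)\ge-\delta,\qquad f(x_2)\ge-1-h-\delta,\qquad f\Bigl(x+\frac{3Bh}{1+h}\,e\Bigr)\le-1+\delta.
\]
Let $a:=1/(4\sqrt C)$ if $b_1\ge1$, and $a:=0$ otherwise. Then $b_2\ge3B+a-\eta$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:taylor}, $f(x_1-ae)\ge-\delta-1/4-1/16>-1+\delta$.
Let $z:=h(3B+a)-(1+h)\nu$, so that $0<z\le4Bh$ and
\[
\frac{h(x_1-ae)+(x_2+ze)}{1+h}=x+\frac{3Bh}{1+h}\,e.
\]
Then [QCo] forces $f(x_2+ze)\le-1+\delta$.
By Eq.~\eqref{eq:taylor}, $z/b_2\le h+2\delta+Cz^2\le h(1+18CB^2h)$. Therefore
\[
b_2\ge\frac{3B+a-2h}{1+18CB^2h}\ge3B+a-74CB^3h\ge3B+a-\eta.\qedhere
\]
\end{proof}

\subsection{Networks}

We now arrange many tests over the square grid with vertex set $\Z^2$.
The \emph{corners} of a point $q\in\R^2$ are the lattice points of the smallest vertex, edge, or unit square that contains $q$.
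A \emph{representation} $q=\sum_p\lambda_pp$ expresses $q$ as a convex combination of its corners.

\begin{definition}
A \emph{network} consists of a finite set $V\subset\Z^2$ of \emph{nodes}, a rational \emph{level} $t_p\in[-2,2]$ for each $p\in V$, and finitely many \emph{probes}.
A probe is a rational triple $(q,z,t)\in\R^2\times\R\times(-2,2)$ such that all corners of its \emph{location} $q$ are nodes.
A unit square is \emph{active} if its interior contains a probe location. We use probes in two ways.

(i) A \emph{linear test} $(q,\sigma)$ is the pair of probes $(q,\pm h,t\pm h/\sigma)$. Here $1\le\sigma\le5B$, and all corners of $q$ have level $t$.

(ii) A \emph{charge test} from $p$ to $p'$ is the probe $\bigl(\frac{hp+p'}{1+h},\frac{3Bh}{1+h},-1\bigr)$. Here $[p,p']$ is an edge, $t_p=0$, and $t_{p'}=-1-h$.
\end{definition}

To describe an interpolant, we give each node a \emph{profile}, which is the height of the level set as a function of the level.
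We need one nonlinear profile.
Fix a $C^\infty$ convex function $\varphi$ with $\varphi=0$ on $(-\infty,0]$, $\varphi(1)=1$, and $\varphi',\varphi''\le4$.
Let $P_*$ be the inverse of the function
\[
z\mapsto z/B-(1-2/B)\,\varphi(-z-1).
\]
The first derivative of this function lies in $[1/B,5]$, and its second derivative lies in $[-4,0]$. Hence
\begin{equation}\label{eq:bent}
P_*(t)=Bt\ \ \forall t\ge-1/B,\qquad P_*(-1)=-2,\qquad\tfrac15\le P_*'\le B,\qquad|P_*''|\le4(P_*')^3.
\end{equation}
So $P_*$ has the large spacing $B$ at level $0$, yet its displacement at level $-1$ does not depend on $B$.

\begin{definition}
A \emph{design} for a network is a family of profiles $(P_p)_{p\in V}$ with the following properties.
\begin{itemize}
\item{[D1]} Either $P_p(t)=b_p(t-t_p)$ with spacing $b_p\in[\beta,5B]$, or else $P_p=P_*$ and $t_p=0$.
\item{[D2]} If $P_p=P_*$, then each node $p'$ with $\|p'-p\|_\infty=1$ has an affine profile with $b_{p'}\ge B$.
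\item{[D3]} On each active square, the two pairs of opposite corners have the same sum of profiles.
\end{itemize}
The design \emph{passes} the probe $(q,z,t)$ if $\sum_p\lambda_pP_p(t)=z$ for a representation of $q$. By [D3], this sum is the same for all representations.
\end{definition}

The next lemma places the network in $\R^3$ in a way that works for all designs at once.

\begin{lemma}\label{lem:realize}
Given a network, we can compute a linear map $\Gamma$ as in Lemma~\ref{lem:lift}, and a point $\bar q=(q,\Lambda(q))$ above every node and every probe location $q$, such that the following hold.

(i) Every representation of such a $q$ satisfies $\sum_p\lambda_p\bar p=\bar q+\nu e$ with $0\le\nu\le h^2$.

(ii) For every design there is a $C^\infty$, monotone, quasiconcave, $(2/\beta)$-Lipschitz, $6$-smooth $f$ with
\[
f\Bigl(\Gamma\bigl(\bar q+\textstyle\sum_p\lambda_pP_p(t)\,e\bigr)\Bigr)=t
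\]
for all such $q$ and all $|t|\le2$.

\noindent
The running time and the output numbers are polynomially bounded in $B$, $C$, and the numerators and denominators of $\eta$ and of the network.
\end{lemma}

\begin{proof}
Choose an integer $D$ with $V\subset[-D+1,D-1]^2$. Let $T:=4/\beta^2$ and $R:=6B(T+2)$.
Fix a design. Then $|P_p(t)-Bt|\le R$ for $|t|\le T$.
We construct the function $H$ of Lemma~\ref{lem:lift} in three steps, using constants that do not depend on the design.

\emph{Step 1: a convex piecewise linear interpolant.}
Cut each unit square into four triangles along its diagonals.
For $p\in\Z^2$, let $w_p$ be affine on each triangle, with value $1$ at $p$, value $1/4$ at the four adjacent square centers, and value $0$ at all other lattice points and centers.
These functions are nonnegative and sum to one. Put
\[
\Pi(y,t):=\sum_{p\in V}w_p(y)\,(P_p(t)-Bt).
\]
On a unit square, let $u\in[-1,1]^2$ be twice the displacement from its center. For $|t|\le T$ we have
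\[
\Pi=\alpha_0+\alpha_1u_1+\alpha_2u_2+\tfrac12\alpha_3\bigl(|u_1+u_2|-|u_1-u_2|\bigr),
\]
where each $\alpha_l$ is a signed average of the four corner values. So $|\alpha_l|\le R$, and $\alpha_3=0$ on active squares by [D3].
On each inactive square in $[-D,D]^2$, let
\[
E:=R(\|u\|_\infty-1)=\tfrac12R\bigl(|u_1+u_2|+|u_1-u_2|\bigr)-R,
\]
and let $E:=0$ elsewhere.
Then $\Pi+E$ is continuous, is convex on each square, vanishes outside $[-D,D]^2$, and has partial derivatives in $y$ bounded by $6R$.
Let $\phi(s):=\sum_{l=-D}^D|s-l|$ and
\[
G(y,t):=Bt+\Pi(y,t)+E(y)+6R\bigl(\phi(y_1)+\phi(y_2)\bigr).
\]
Across a grid line that meets $[-D,D]^2$, the normal derivative of $\Pi+E$ drops by at most $12R$, while that of the last term rises by $12R$.
Hence $G(\cdot,t)$ is convex on $\R^2$ for $|t|\le T$.
Its partial derivatives are bounded by $R':=12R(D+1)$, and it is affine on every edge and every active square.

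\emph{Step 2: smoothing.}
Choose $\zeta\in(0,1/8]$ so that $12R'\zeta\le h^2$ and every noninteger coordinate of a probe location is at distance at least $3\zeta$ from $\Z$.
Define a continuous function $\tau:\R\to\R$ as follows.
For each integer $l$ with $|l|\le D$, it equals $l$ where $|s-l|\le\zeta$, and it has slope $2$ where $\zeta\le|s-l|\le2\zeta$.
Elsewhere $\tau(s)=s$. Let
\[
\tilde\phi(s):=\phi(s-2\zeta)+\phi(s-\zeta)+\phi(s+\zeta)+\phi(s+2\zeta).
\]
At each breakpoint, the slope of $\tau$ changes by at most $2$ and the slope of $\tilde\phi$ rises by $2$.
So $\alpha\tau+R'\tilde\phi$ is convex whenever $|\alpha|\le R'$.
For $|t|\le T$, the function $G(\cdot,t)$ is a maximum of affine functions with slopes bounded by $R'$. It follows that
\[
\tilde G(y,t):=G\bigl((\tau(y_1),\tau(y_2)),t\bigr)+R'\bigl(\tilde\phi(y_1)+\tilde\phi(y_2)\bigr)
\]
is convex in $y$ for these $t$.
Let $H(\cdot,t)$ be the convolution of $\tilde G(\cdot,t)$ with a fixed even $C^\infty$ probability density, rescaled to have support in $[-\zeta/2,\zeta/2]^2$.

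Let $q$ be a node or a probe location.
On $\{\|y-q\|_\infty\le\zeta\}$, each $\tau(y_i)$ is constant if $q_i\in\Z$ and equals $y_i$ otherwise, and each $\tilde\phi(y_i)$ is affine.
So $\tilde G(\cdot,t)$ is affine there, and the convolution does not change its value at $q$. Since $E(q)=0$, we get
\[
H(q,t)=\Lambda(q)+\sum_p\lambda_pP_p(t),\qquad\Lambda(q):=\sum_{i=1}^2\bigl(6R\,\phi(q_i)+R'\tilde\phi(q_i)\bigr).
\]
Here $\tilde\phi(q_i)=4\phi(q_i)+6\zeta$ if $q_i\in\Z$, and $\tilde\phi(q_i)=4\phi(q_i)$ otherwise.
As $\phi$ is affine between consecutive integers, $\nu$ equals $6R'\zeta$ times the number of noninteger coordinates of $q$. This proves (i).

\emph{Step 3: the vertical direction.}
By construction,
\[
H(y,t)=H^0(y)+\sum_{p\in V}\tilde w_p(y)P_p(t)+\Bigl(1-\sum_{p\in V}\tilde w_p(y)\Bigr)Bt,
\]
where $H^0$ and the $\tilde w_p$ are $C^\infty$, $\tilde w_p\ge0$, and $\sum_p\tilde w_p\le1$. So $H_t\ge\beta$.
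Also $\tilde w_p(y)=0$ when $\|y-p\|_\infty\ge1-\zeta/2$.
Hence any two nodes with positive weight at $y$ are at sup-distance at most one.

If none of these nodes has profile $P_*$, then $H_{tt}(y,t)=0$.
Otherwise, by [D2], exactly one of them does, and all other terms have spacing at least $B\ge P_*'$.
Then $H_t\ge P_*'$, and Eq.~\eqref{eq:bent} gives $|H_{tt}|\le|P_*''|\le4H_t^3$.
Thus conditions (a) and (b) of Lemma~\ref{lem:lift} hold.
For $|t|\le T$, both $\tilde G$ and $\tilde G_t$ are $O(R'D)$-Lipschitz in $y$.
So (c) holds with $Q$ equal to an absolute constant times $R'D/\zeta$, and Lemma~\ref{lem:lift} gives (ii).
The polynomial bounds follow from the formulas for $R$, $R'$, $\zeta$, $Q$, and $\Lambda$.
\end{proof}

The \emph{data sample of a network} assigns the value $t_p$ to $\Gamma\bar p$ for each node $p$, and the value $t$ to $\Gamma(\bar q+ze)$ for each probe $(q,z,t)$.
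By Lemma~\ref{lem:realize}(ii), a design that passes all probes yields a $6$-smooth interpolant.

For the converse direction, we say that a $C$-regular function $f$ \emph{respects} the network if
\begin{equation}\label{eq:respect}
f(\bar p)\ge t_p-\delta\ \text{ for all nodes},\qquad f(\bar q+ze)\le t+\delta\ \text{ for all probes}.
\end{equation}
By Lemma~\ref{lem:realize}(i), Lemma~\ref{lem:linear} then applies to each linear test and each representation whose positive weights are at least $1/8$.
For the nodes in such representations we write
\[
b(p):=1/f_z(\bar p)>0,\qquad\xi(p):=b(p)-3B.
\]

\subsection{Linear Systems}

Let $A\in\{-1,0,1\}^{m\times n}$, with indices starting at zero, and let $d$ be rational with $\|d\|_\infty\le nB$.
We define a network called the \emph{array} for $Au=d$.
Its nodes all have the same level, and they are
\[
c_{ij}:=(i+j,\ i-j)\quad(0\le i\le m,\ 0\le j<n),\qquad r_{ij}:=(i+j,\ i-j+1)\quad(0\le i<m,\ 0\le j\le n).
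\]
For $i<m$ and $j<n$, the segments $[c_{ij},c_{i+1,j}]$ and $[r_{ij},r_{i,j+1}]$ are the two diagonals of a unit square.
The nodes $c_{ij}$ will carry the variable $u_j$, and the nodes $r_{ij}$ will carry the partial sums of equation $i$.

Put $\varepsilon:=1/(2m+2n)$, and define
\[
\kappa_{0j}:=1,\qquad\kappa_{i+1,j}:=\kappa_{ij}-(-1)^j\varepsilon A_{ij},\qquad\mu_{ij}:=\frac{\kappa_{i+1,j}}{\kappa_{ij}+\kappa_{i+1,j}}.
\]
Then $\kappa_{ij}\in[1/2,3/2]$ and $\mu_{ij}\in[1/4,3/4]$.
For all $i<m$ and $j<n$, the array has the linear tests
\[
\bigl(\mu_{ij}c_{ij}+(1-\mu_{ij})c_{i+1,j},\ 3B\bigr),\qquad(r_{i0},\ 3B),\qquad\bigl(r_{in},\ 3B+(-1)^{i+n+1}\varepsilon d_i\bigr).
\]

\begin{lemma}\label{lem:array}
(i) If $Au=d$ and $\|u\|_\infty\le B$, then the array has a design that passes all probes, has affine profiles with spacings in $[B,5B]$, and has spacing $3B+u_j$ at $c_{0j}$.

(ii) If $f$ respects a network containing the array, then the numbers $u_j:=\xi(c_{0j})$ satisfy $\|Au-d\|_\infty\le15(m+n)^3\eta$.
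\end{lemma}

\begin{proof}
For any $u\in\R^n$, define
\[
\xi_u(c_{ij}):=(-1)^i\kappa_{ij}u_j,\qquad\xi_u(r_{ij}):=(-1)^{i+j+1}\varepsilon\sum_{l<j}A_{il}u_l.
\]
These numbers satisfy
\begin{gather}
\mu_{ij}\,\xi_u(c_{ij})+(1-\mu_{ij})\,\xi_u(c_{i+1,j})=0,\label{eq:col}\\
\xi_u(c_{ij})+\xi_u(c_{i+1,j})=(-1)^{i+j}\varepsilon A_{ij}u_j=\xi_u(r_{ij})+\xi_u(r_{i,j+1}).\label{eq:row}
\end{gather}

(i) Give each node $p$ the spacing $3B+\xi_u(p)$, which lies in $[B,5B]$.
Eq.~\eqref{eq:row} gives [D3], and Eq.~\eqref{eq:col} shows that the tests inside the squares are passed.
The tests at $r_{i0}$ and $r_{in}$ are passed because $Au=d$.

(ii) Apply Lemma~\ref{lem:linear} to the test inside a square, represented along the diagonal.
This shows that $\xi$ satisfies Eq.~\eqref{eq:col} up to $\eta$. Hence
\[
|\xi(c_{ij})/\kappa_{ij}+\xi(c_{i+1,j})/\kappa_{i+1,j}|\le4\eta,
\]
and induction on $i$ gives $|\xi(c_{ij})-\xi_u(c_{ij})|\le6m\eta$.

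The same test has a second representation, with weights $\mu_{ij}-1/8$, $7/8-\mu_{ij}$, $1/8$, and $1/8$ on $c_{ij}$, $c_{i+1,j}$, $r_{ij}$, and $r_{i,j+1}$.
We apply Lemma~\ref{lem:linear} again and subtract the first estimate to obtain
\[
|\xi(r_{ij})+\xi(r_{i,j+1})-\xi(c_{ij})-\xi(c_{i+1,j})|\le16\eta.
\]
By Eq.~\eqref{eq:row}, the error $|\xi(r_{ij})-\xi_u(r_{ij})|$ therefore grows by at most $28m\eta$ when $j$ increases by one.
The tests at $r_{i0}$ and $r_{in}$ contribute $\eta$ each.
So $\varepsilon|(Au)_i-d_i|\le30mn\eta$, and the claim follows from $4mn\le(m+n)^2$.
\end{proof}

\section{Interpolation}\label{sec:interp}

\subsection{Sparse Solutions}

We now join two arrays by charge tests.
The first array carries a linear system, and the second adds up the charges.

\begin{proposition}\label{prop:sparse}
Let $A\in\{-1,0,1\}^{m\times n}$ and $d\in\{0,1\}^m$, and let $1\le s\le n$ and $C\ge1$ be integers.
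Put $B:=8n^2$ and $\eta:=1/(100(m+2n)^3)$.
We can construct a network with at least $mn$ and at most $O(mn)$ nodes and probes, whose numbers are polynomially bounded in $m$, $n$, and $C$, such that the following hold.

(i) If $Ax=d$ for some $x\in\{0,1\}^n$ with exactly $s$ ones, then some design passes all probes.

(ii) If some $C$-regular function respects the network, then there is an $x\ge0$ with at most $12\sqrt C\,s$ nonzero entries and $\|Ax-d\|_\infty\le1/(4n)$.
\end{proposition}

\begin{proof}
Form $A'$ by inserting a zero column after each column of $A$, so that column $j$ of $A$ becomes column $2j$ of $A'$.
Put $B':=B-1/B$. The network has three parts.
\begin{itemize}
\item The first part is the array for $A'u=-B'd$ at level $0$. It lies in $\{y_1+y_2\ge0\}$.
\item The second part is the array for the single equation $\sum_{j<n}u'_{2j}=2s+(n-s)/B$ in $2n$ variables, at level $-1-h$, reflected by the grid symmetry $y\mapsto(-y_2-1,-y_1-1)$. It lies in $\{y_1+y_2\le-2\}$. We mark its nodes with primes.
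\item The third part has the nodes $p_j:=(2j-1,-2j)$ at level $0$, for $0\le j<n$. The node $p_j$ is adjacent to $c_{0,2j}=(2j,-2j)$ and to $c'_{0,2j}=(2j-1,-2j-1)$. We put a linear test with $\sigma=(3B+1/B)/2$ at the midpoint of $[p_j,c_{0,2j}]$, and a charge test from $p_j$ to $c'_{0,2j}$.
\end{itemize}

(i) Give $p_j$ the profile $P_*$ if $x_j=1$, and the profile $t\mapsto t/B$ if $x_j=0$.
Apply Lemma~\ref{lem:array}(i) to the two arrays with
\[
u_{2j}=-B'x_j,\qquad u'_{2j}=-P_{p_j}(-1)\in\{2,1/B\},
\]
and with all odd entries equal to zero.
Distinct nodes $p_j$ are at sup-distance at least two, so [D2] holds.
For $|t|\le1/B$ we have $P_{p_j}(t)=(1/B+B'x_j)t$, so the midpoint tests are passed.
At level $-1$, the profile of $c'_{0,2j}$ takes the value $h(3B-P_{p_j}(-1))$, so the charge tests are passed.

(ii) Let $u$ and $u'$ be the vectors given by Lemma~\ref{lem:array}(ii). They satisfy their systems up to $0.15$.
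Put $x_j:=(b(p_j)-1/B)/B'$.
The midpoint tests give $b(p_j)>0$ and $|u_{2j}+B'x_j|\le2\eta$. Therefore
\[
\|Ax-d\|_\infty\le(0.15+2n\eta)/B'\le1/B.
\]
Let $I:=\{j:b(p_j)\ge1\}$. Applying Lemma~\ref{lem:charge} to each charge test gives
\[
\frac{|I|}{4\sqrt C}-n\eta\le\sum_{j<n}u'_{2j}\le2s+\frac nB+0.15.
\]
Hence $|I|\le12\sqrt C\,s$.
We have $x_j>0$ for $j\in I$, and $|x_j|\le1/B$ for $j\notin I$.
Replacing the entries outside $I$ by zero leaves a residual of at most $(n+1)/B\le1/(4n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:interp}}

Choose $1-\epsilon<\gamma'<\gamma<1$, and let $k$ be given by Theorem~\ref{thm:pcp}.
Take an instance of $k$-CSP with size $n$ and with $s$ constraints. We may assume that $n$ is large.

We introduce an unknown $x_{g,a}$ for each constraint $g$ and each assignment $a$ that it accepts.
We write $a(w)$ for the symbol that $a$ gives to the variable $w$.
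Let $Ax=d$ consist of the equations
\begin{equation}\label{eq:csp}
\sum_ax_{g,a}=1,\qquad\sum_{a:\,a(w)=\varsigma}x_{g,a}-\sum_{a':\,a'(w)=\varsigma}x_{g',a'}=0.
\end{equation}
The first is imposed for every $g$.
The second is imposed for all distinct $g$ and $g'$, every variable $w$ that they share, and every symbol $\varsigma$ that occurs in the instance.
This system has $n$ columns and polynomially many rows.

Apply Proposition~\ref{prop:sparse} with an integer $C$ within a factor two of $2^{(\log n)^{\gamma'}}$.
Let $\sD$ be the data sample of the resulting network.
It has $J$ points, where $n\le J\le n^{O(1)}$, and its numbers are polynomially bounded in $J$.

Suppose first that the instance has value $1$.
A satisfying assignment gives a zero--one solution of Eq.~\eqref{eq:csp} with exactly $s$ ones.
By Proposition~\ref{prop:sparse}(i) and Lemma~\ref{lem:realize}(ii), $\sD$ has a $C^\infty$, monotone, quasiconcave, $6$-smooth interpolant.

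Suppose next that some $C$-regular function respects the network, and take $x$ from Proposition~\ref{prop:sparse}(ii).
Call a constraint $g$ \emph{good} if at most $24\sqrt C$ of the entries $x_{g,a}$ are nonzero.
At least half of the constraints are good.
For each variable $w$ that occurs in a good constraint, fix one such constraint $g(w)$ and let
\[
\mathcal L(w):=\{a(w):x_{g(w),a}>0\}.
\]
Let $g$ be good.
By the first equation in \eqref{eq:csp}, some $a$ has $x_{g,a}\ge3/(4n)$.
The second equation holds up to $1/(4n)$ and $x\ge0$, so $a(w)\in\mathcal L(w)$ for every variable $w$ of $g$.
Now choose a symbol from each list uniformly and independently.
Each good constraint is satisfied with probability at least $(24\sqrt C)^{-k}$.
So the value of the instance is at least $\frac12(24\sqrt C)^{-k}$, which exceeds $2^{-(\log n)^\gamma}$ for large $n$.

Consequently, if the value is at most $2^{-(\log n)^\gamma}$, then no $C$-regular function respects the network.
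In that case no quasiconcave $C$-smooth $f$ is within $\delta$ of all values in $\sD$, since $f\circ\Gamma$ would satisfy Eq.~\eqref{eq:respect}.

It remains to normalize.
Choose a polynomially bounded integer $\alpha$ with $\alpha^2\delta\ge24$.
Multiply all points by $\alpha$ and all values by $\alpha^2/6$.
The corresponding map $f\mapsto\alpha^2f(\cdot/\alpha)/6$ divides smoothness constants by $6$, and it turns the tolerance $\delta$ into a tolerance of at least $4$.
Since $C/6\ge C_\epsilon(J)$ for large $n$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:envelope}}

The first half of Eq.~\eqref{eq:respect} consists of lower bounds.
We obtain the second half from rankings against points on a reference line.

Add to the network of the preceding proof a node $o$ of level $0$, at sup-distance at least two from all other nodes, and then apply Lemma~\ref{lem:realize}.
Let $\pi(t):=\Gamma(\bar o+\beta te)$, $x:=\pi(0)$, and $L:=2/\beta$.
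We use the following information.
\begin{itemize}
\item Each original node $p$ gives the point $\Gamma\bar p$ with lower bound $t_p$.
\item The points $\pi(2)$ and $\pi(-2)$ have lower bounds $2$ and $-2$.
\item Each probe $(q,z,t)$ gives the points $\pi(t)$ and $\Gamma(\bar q+ze)$, both with lower bound $-2$, and the ranking $f(\pi(t))\ge f(\Gamma(\bar q+ze))$.
\end{itemize}

Suppose that the instance has value $1$.
Extend the design by giving $o$ the profile $t\mapsto\beta t$.
The function of Lemma~\ref{lem:realize}(ii) then satisfies $f(\pi(t))=t$ for $|t|\le2$, and it belongs to $\F(6)$.
Hence $\psi_{\F(6)}(x)\le0$.

Conversely, suppose that $f\in\F(C)$ and $f(x)\le\delta/4$. Let $\Delta(t):=f(\pi(t))-t$.
Its derivative is Lipschitz with constant $C\beta^2=\delta/9$, so
\[
|\Delta(t)-\Delta(0)-t\Delta'(0)|\le2\delta/9,\quad\forall|t|\le2.
\]
Since $\Delta(\pm2)\ge0$, we get $2|\Delta'(0)|\le\Delta(0)+2\delta/9$.
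Therefore $\Delta(t)\le2\Delta(0)+4\delta/9\le\delta$ on $[-2,2]$.
By [Mjr] and [Rnk], $f\circ\Gamma$ satisfies Eq.~\eqref{eq:respect} for all original nodes and probes.
As in the preceding proof, this is impossible if the value of the instance is at most $2^{-(\log n)^\gamma}$.
In that case $\psi_{\F(C)}(x)\ge\delta/4$.
The same normalization as before, with $L$ multiplied by $\alpha/6$, completes the proof.\qed

\section{Interpolation Conditions}\label{sec:finite}

In this section we prove Theorem~\ref{thm:finite}.
Since $C$ is arbitrary and we may divide the values and gradients by $6$, it suffices to match any $k$ points by a $6$-smooth function.
We take $C$ to be an integer, and we set $B=5$ in Eq.~\eqref{eq:param}.

\subsection{Prescribed Values}

Let $\eta:=1/(2k+5)$.
Consider the network with nodes $(i,0)$ at level $0$, for $0\le i\le k+1$.
It has linear tests with $\sigma=15$ at $(0,0)$ and at the midpoints of the $k+1$ edges, and a linear test with $\sigma=16$ at $(k+1,0)$.
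Its data sample has $3k+8$ points. They lie in the plane $\{y_2=0\}$, which we identify with $\R^2$.

Any $k$ of these points miss both probes of some edge.
To the left of that edge, use the spacing $15$.
To its right, use the spacings $16$ and $14$ alternately, ending with $16$.
This design passes all other probes. So Lemma~\ref{lem:realize}(ii), restricted to the plane, matches the $k$ points.

Suppose that a quasiconcave $C$-smooth function matches all the points.
Extend it to be constant in $y_2$ and compose it with $\Gamma$. The result respects the network.
By Lemma~\ref{lem:linear},
\[
|\xi(0,0)|\le\eta,\qquad|\xi(i,0)+\xi(i+1,0)|\le2\eta\quad(0\le i\le k),\qquad|\xi(k+1,0)-1|\le\eta.
\]
These imply $1\le(2k+4)\eta$, a contradiction. This proves part (i).\qed

\subsection{Prescribed Gradients}

A prescribed gradient reveals the spacing, so the nodes can no longer be data points.
Instead we place each node on a segment between two data points.
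One of them lies far away, where the spacing is so large that it can change abruptly without violating smoothness.

Let $\ell:=k+1$ and $\eta:=1/(5\ell)$.
Let $p_0,\dots,p_{2\ell-1}$ be the consecutive vertices of a regular polygon inscribed in the unit circle, with indices modulo $2\ell$.
Let $q_i:=(p_i+p_{i+1})/2$.
For $b\in\R^{2\ell}$, let $\hat b:\R^2\to\R$ be linear on each cone spanned by $p_i$ and $p_{i+1}$, with $\hat b(p_i)=b_i$.
Taking all $b_i=1$ gives the gauge $\gamma$ of the polygon.
It is convex, it is $2$-Lipschitz in the Euclidean norm, and its gradient jumps across each ray through a vertex.

Put $\sigma_0:=5/2$ and $\sigma_i:=2$ for $i\ne0$.
For each even $m$ with $0\le m\le2\ell-2$, let $b^m_i:=2-(-1)^i$ if $1\le i\le m$, and $b^m_i:=2$ otherwise. Then
\begin{equation}\label{eq:cycle}
1\le b^m_i\le3,\qquad\sum_ib^m_i=4\ell,\qquad\hat b^m(q_i)=\sigma_i\quad\forall i\ne m.
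\end{equation}
Because of the jumps in the gradient of $\gamma$, we can choose $K\ge1$ such that $K\gamma+t\hat b^m$ is convex for all $m$ and all $|t|\le5$.
Next choose $\zeta\in(0,1/10]$ such that $(2K+6)\zeta\le h^2/2$ and the disc of radius $2\zeta$ about each $q_i$ lies in one cone.
For a large number $W$, define
\[
G^m(y,t):=K\gamma(y)+t+\max\Bigl\{t\,\hat b^m(y),\ \max\{t,3t\}\,\gamma(y)+10\bigl(\gamma(y)-W\bigr)\Bigr\}.
\]
This function is convex in $y$ for $|t|\le5$, and its slope in $t$ lies between $1+\gamma$ and $1+3\gamma$.
Note that
\[
0\le\max\{t,3t\}\,\gamma-t\,\hat b^m\le2|t|\gamma.
\]
So the maximum is attained by the first entry when $\gamma\le W/2$ and $|t|\le5$, and by the second entry when $\gamma\ge W$.

Let $H^m$ be the convolution of $G^m$ with a product of two $C^\infty$ probability densities, one radial in $y$ and one even in $t$, each with support of radius $\zeta$.
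We check the hypotheses of Lemma~\ref{lem:lift} with $\beta=1$ and $T=4$.
By Jensen's inequality, $H^m_t\ge1+\gamma$.
Condition (a) is inherited from $G^m$.
Condition (c) holds with one $Q$ for all $m$, because $G^m$ is uniformly Lipschitz in $y$ for $|t|\le5$.
Where $\gamma\le W/2-1$ and $|t|\le4$, we have $H^m_{tt}=0$.
Everywhere we have $|H^m_{tt}|=O((1+\gamma)/\zeta)$, with a constant independent of $W$.
So (b) holds once $W$ is large enough. We also require $W\ge40/h^2$.

Let $f^m$ be the function given by Lemma~\ref{lem:lift}.
At the point $(y,H^m(y,0))$, the function $f^m\circ\Gamma$ has value $0$ and gradient $(-\nabla_yH^m,1)/H^m_t$.
We examine this point and this gradient at three kinds of location.
\begin{itemize}
\item Near $y=(W+1)p_i$, the function $H^m$ does not depend on $m$.
\item Near $y=0$, the function $H^m(\cdot,0)$ does not depend on $m$. By rotational symmetry, $H^m_t(0,0)$ depends only on $\sum_ib^m_i$, which is fixed by Eq.~\eqref{eq:cycle}.
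\item Near $(y,t)=(q_i,0)$, we have $H^m=K\gamma+t(1+\hat b^m)$. So for $m\ne i$, the point is $(q_i,K)$ and the gradient is $(-K\nabla\gamma(q_i),1)/(1+\sigma_i)$.
\end{itemize}
Our data require $f\circ\Gamma$ to have value $0$ and these gradients at these $4\ell+1$ points.
The function $f^m$ matches all the data except at the point above $q_m$.
There are $k+1$ choices of $m$, so any $k$ points are matched.

Suppose that a quasiconcave $C$-smooth function matches all the data, and let $f$ be its composition with $\Gamma$.
The segment between the data points above $0$ and above $(W+1)p_i$ contains a point $x_i=(p_i,K+\nu_i)$, and $f(x_i)\ge0$ by [QCo].
The formula for $G^m$ gives
\[
0\le H^m(0,0)\le2K\zeta,\qquad0\le H^m((W+1)p_i,0)-K(W+1)\le2K\zeta+3\zeta(W+2)+20.
\]
The far point has weight $1/(W+1)$ in $x_i$, so $0\le\nu_i\le(2K+6)\zeta+20/W\le h^2$.
By Eq.~\eqref{eq:taylor}, the prescribed gradient above $q_i$ gives
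\[
f(q_i,K\pm h)\le\pm h/(1+\sigma_i)+\delta.
\]
Lemma~\ref{lem:linear} now shows that the spacings $b_i:=1/f_z(x_i)$ satisfy
\[
\bigl|(b_i+b_{i+1})/2-1-\sigma_i\bigr|\le\eta,\quad\forall i.
\]
Add these $2\ell$ expressions with alternating signs.
The spacings cancel, and we obtain $1/2\le2\ell\eta=2/5$, a contradiction. This proves part (ii).\qed

\section{Extensions}\label{sec:ext}

We note some immediate consequences of our theorems.

\paragraph{Other Function Classes}
The interpolant in case (i) of Theorem~\ref{thm:interp} is monotone and $C^\infty$.
The proof of case (ii) excludes all quasiconcave functions that obey the smoothness bound along one coordinate direction.
So the theorem holds for every class in between.
In particular, it holds with or without [Mon], and it holds if only one marginal product is required to vary gradually in its own input.

\paragraph{Least Squares}
Consider minimizing $\sum_\theta(f(\theta)-\hat v(\theta))^2$ over quasiconcave $M$-smooth functions.
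By Theorem~\ref{thm:interp}, it is NP-hard to distinguish optimal value $0$ at $M=1$ from optimal value at least $1$ at $M=C_\epsilon(J)$.
So unless $\mathrm P=\mathrm{NP}$, the optimal value has no polynomial-time multiplicative approximation, even with this relaxation of $M$.

\paragraph{Quasiconvex Functions}
Replacing $f$ by $-f$ gives the same statements for quasiconvex functions.
In particular, Theorem~\ref{thm:finite}(ii) shows that no family of conditions on boundedly many triples $(\theta,f(\theta),\nabla f(\theta))$ characterizes smooth quasiconvex functions.

\section{Conclusion}\label{sec:concl}

We have shown that smoothness cannot be added to the information from which a QCoE is computed efficiently, unless $\mathrm P=\mathrm{NP}$.
The obstruction appears in three dimensions, and it appears even when all function values are known.
It persists when the smoothness constant is relaxed by an almost polynomial factor.
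We have also shown that the local interpolation conditions available for general, nonnegative, and convex smooth functions have no quasiconcave counterpart.

Three questions remain open.
We do not know whether $\sM(\sD)$ is hard to approximate in the plane, although the finiteness principle fails there.
We do not know whether the problem is NP-hard when gradients are prescribed.
Finally, our lower bound leaves room for an efficient approximation within a factor polynomial in $J$.

\end{document}
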